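\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{Optimal log-linear time for the exact path of models selected by binary segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact path of models selected by an $\ell_0$ penalty can be computed in linear time once the loss values are known. In changepoint detection these values are often supplied by binary segmentation. Its usual implementation is quadratic when the splits are unbalanced, and then fast model selection gives no asymptotic speedup. We determine the complexity of this two-step pipeline for $N$ real data and the square loss. We propose a randomized algorithm that always returns the exact result, in $O(N\log N)$ expected time on every input. We prove a matching $\Omega(N\log N)$ lower bound, which holds even for counting the selected models, and even for deciding whether one given segment is ever created. A deterministic variant is optimal up to a factor $\log^* N$.
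\end{abstract}

\section{Introduction}

This paper is about the time needed to go from a data sequence $z_1,\dots,z_N\in\RR$ to the model selection function
\begin{equation}
\label{eq:kstar}
k^*(\lambda)=\argmin_{k\in\{1,\dots,N\}} L_k+\lambda k .
\end{equation}
Here $L_k$ is the square loss of a piecewise constant model with $k$ segments, $\lambda>0$ is a penalty, and ties go to the smallest $k$. We write $M_N$ for the number of values taken by $k^*$.

\citet{HV} proved that an exact representation of $k^*$ can be computed from the loss values in $O(N)$ time. They then studied a pipeline in which the loss values come from binary segmentation \citep{SK}. This method starts with one segment and repeatedly makes the split that most decreases the loss. Their Figure 4 shows two kinds of behavior. When the splits are balanced the pipeline is log-linear. When they are unbalanced it is quadratic, whichever selection algorithm is used.

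We ask how far this pipeline can be improved without changing its output. The answer is that the quadratic case can be removed entirely, and that linear time is impossible (Table~\ref{tab:complexity}).

\begin{table}[h]
\centering
\begin{tabular}{ll}
Algorithm for the whole pipeline & Time on the worst input\\
\hline
Classic binary segmentation, then \citet{HV} & $\Theta(N^2)$\\
\textbf{This paper}, deterministic (Theorem~\ref{thm:time}) & $O(N\log N\log^*N)$\\
\textbf{This paper}, randomized (Theorem~\ref{thm:time}) & $O(N\log N)$ expected\\
Any exact algorithm (Theorems~\ref{thm:count} and~\ref{thm:tree}) & $\Omega(N\log N)$ expected
\end{tabular}
\caption{Time complexity in terms of the number of data $N$.}
\label{tab:complexity}
\end{table}

\subsection{Existing algorithms and related work}

The classic algorithm examines every candidate split of every segment. \citet{H24} gives a finite sample analysis of its best and worst cases. The quadratic bound is the best published worst case bound for the full path that we know of. Seeded binary segmentation \citep{Kovacs} is always near-linear, but it returns different models. The best split is a vertex of the convex hull of the cumulative sums, a property used for online detection by \citet{Romano}. In the worst case, however, every point is a vertex.

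The closest analogue of our result concerns Douglas--Peucker line simplification, another recursive splitting rule with a quadratic worst case. \citet{HS92,HS98} implemented it in $O(N\log N)$ time, and then in $O(N\log^*N)$ time for simple polygonal lines. Their splits are found by tangent line queries, whereas ours involve ellipses. Theorem~\ref{thm:tree} shows that their second bound has no counterpart here.

We test ellipses against points by means of envelopes. Near-linear bounds on such structures were used by \citet{SS} to answer emptiness queries with an $N^\varepsilon$ overhead. The standard envelope algorithm \citep{Atallah} exceeds $O(m\log m)$ for $m$ curves by a slowly growing factor, which \citet{Hersh} removed for line segments. Lemma~\ref{lem:envelope} removes it for our curves. Its proof combines random sampling \citep{CS} and backwards analysis \citep{Seidel} with known bounds on Davenport--Schinzel sequences.

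\subsection{Important definitions}

Let $S_t=z_1+\dots+z_t$, with $S_0=0$. The \emph{segment} $(a,b)$ consists of $z_{a+1},\dots,z_b$. Its \emph{candidates} are the integers $a<t<b$, and the \emph{size} of a candidate is $\min(t-a,b-t)$. A \emph{split} is a triple $e=(a,\tau,b)$ where $\tau$ is a candidate. We write $s_e$ for the size of $\tau$, and $n_e=b-a$. The \emph{gain} (loss decrease) of the split is $G_{a,b}(\tau,S_\tau)$, where
\begin{equation}
\label{eq:gain}
G_{a,b}(x,y)=\frac{\big[(b-a)(y-S_a)-(x-a)(S_b-S_a)\big]^2}{(b-a)(x-a)(b-x)} .
\end{equation}
The \emph{best} candidate in a set is the leftmost one of maximal gain. The \emph{tree} is obtained by splitting $(0,N)$ at its best candidate, and recursing until all segments have length one. Binary segmentation performs the splits of the tree greedily, always taking the available split of largest gain (the leftmost in a tie).

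Time is measured on a real RAM. Arithmetic, comparisons, real roots of polynomials of bounded degree, and random indices have unit cost, and there is no floor function on reals. Randomized algorithms must always be correct. Logarithms are in base 2.

\subsection{Contributions and organization}

Our first contribution is an algorithm that guesses long sequences of unbalanced splits and checks them in batches, with a proof that it is exact (Section~\ref{sec:algorithm}). The second is a proof that it takes $O(N\log N)$ expected time on every input (Section~\ref{sec:complexity}). The third is a pair of matching lower bounds, one for the model selection function and one for the tree (Section~\ref{sec:lower}). Section~\ref{sec:discussion} discusses the limits of these results.

\section{Speculative splitting algorithm}
\label{sec:algorithm}

The classic algorithm is slow when it scans a long segment only to remove a few data from one end. Our algorithm first guesses that the best candidate is near an end. It checks candidates farther from the ends less often, against many guesses at once. If a guess turns out to be wrong, then the corrected split is large, and its size pays for the discarded work.

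\subsection{Exact representation of a set of splits using envelopes}

A point $(x,y)\in\RR^2$ \emph{beats} the split $e=(a,\tau,b)$ if $a<x<b$ and either $G_{a,b}(x,y)$ exceeds the gain of $e$, or the two are equal and $x<\tau$. An index $t$ beats $e$ if $(t,S_t)$ does, and a set of indices beats $e$ if one of its members does. So $e$ is the best split of its segment exactly when no index beats it.

Geometrically, the level sets of~(\ref{eq:gain}) are ellipses around the chord from $(a,S_a)$ to $(b,S_b)$. Let $U_e(x)$ be the set of $y$ such that $(x,y)$ beats $e$ and lies on or above this chord. It is empty or an upward ray, so for fixed $x$ these sets are ordered by inclusion. Write $e\succ_x f$ if $U_e(x)\supsetneq U_f(x)$, or if the two sets are equal and $e$ is lexicographically smaller than $f$. This is a total order on splits.

The \emph{upper envelope} of a set $E$ of splits is the partition of $\RR$ into maximal intervals on which the $\succ_x$-maximum of $E$ is constant. These intervals, which may be single points, are called \emph{pieces}. Each piece is \emph{labeled} by its maximum, and the boundaries between pieces are \emph{breakpoints}. The lower envelope is defined in the same way from the points on or below the chord. By construction,
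\begin{equation}
\label{eq:envelope}
\text{$t$ beats a member of $E$}\iff\text{$t$ beats the upper or the lower label at $x=t$.}
\end{equation}
The two envelopes are always computed together, and we describe only the upper one.

The relation $e\succ_x f$ is given by one fixed first-order formula over the reals, in $x$ and the six parameters $(a,\tau,b,S_a,S_\tau,S_b)$ of each split. By quantifier elimination \citep{Tarski}, for each pair $e,f$ its truth value can change only at $O(1)$ \emph{critical points} $x$, which are computable in $O(1)$ time. No general position assumption is needed.

\subsection{Recursive update rules}

Let $\rho=\max(4,\lceil\log\log N\rceil)$. Partition the indices once and for all into \emph{blocks} of $\rho^4$ consecutive indices (the last block may be shorter).

A \emph{chain} from $(a,b)$ is a list $E$ of splits. The first splits $(a,b)$, and each later one splits the longer part left by its predecessor (the left part in a tie). The longer part left by the last split is the \emph{remainder}; the empty chain has remainder $(a,b)$. Writing $s(E)=\sum_{e\in E}s_e$, the remainder has length $b-a-s(E)$.

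To process a segment of length $n\geq2$, we define for each level $i\geq1$ a distance and a budget,
\begin{equation}
\label{eq:levels}
D_i=\frac{n}{4\rho^{\,i-1}},\qquad B_i=iD_{i+1}.
\end{equation}
Let $h$ be the first level with $D_h\leq1$. We call Algorithm~\ref{algo:run} on the segment at level $1$. The values $n,D_i,B_i,h$ stay fixed during the recursion. The algorithm returns a chain and a \emph{charge} $W$, which is a deterministic counter that stands in for the work done. Lines~\ref{line:first}--\ref{line:rebuild} are called a \emph{repair}.

\begin{algorithm}[h]
\caption{\label{algo:run}\textsc{Run}$(i,a,b)$}
\begin{algorithmic}[1]
\IF{$i=h$}
\STATE Return the best split of $(a,b)$ of size at most $2$, its envelopes, and $W=\log N$
\ENDIF
\STATE $E\gets$ empty chain from $(a,b)$, $\ w\gets0$
\REPEAT
\STATE Call \textsc{Run} at level $i+1$ on the remainder of $E$
\STATE Append its chain to $E$, and add its charge to $w$
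\UNTIL{$s(E)\geq D_i$ or $w\geq B_i$}
\STATE \label{line:merge} Merge the returned envelopes, $\ W\gets w+D_i/\rho^2$
\STATE $X\gets$ union of the blocks that contain a candidate of $(a,b)$ of size at most $4D_i$
\IF{$X$ beats a member of $E$}
\STATE \label{line:first} Find the first such member $e$, and delete all later members
\STATE Replace $e$ by the split of its segment at the best candidate in $X$
\STATE \label{line:rebuild} Recompute the envelopes of $E$, $\ W\gets W+B_i$
\ENDIF
\STATE Return $E$, its envelopes, and $W$
\end{algorithmic}
\end{algorithm}

To compute the tree, we process $(0,N)$ and record the returned splits. We then process in the same way every resulting segment of length at least $2$ that has not been split.

\subsection{Demonstration on two data sequences}

For the alternating data $z_t=(-1)^t$, every best split has size $1$, so the classic algorithm examines $N(N-1)/2$ candidates. In Algorithm~\ref{algo:run} every guess made at level $h$ is correct, and the other levels only confirm batches of guesses.

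For $N/2$ zeros followed by $N/2$ ones, the gain increases with the size of the candidate, so the first guess is as poor as possible. Repairs move the split toward the middle, which it reaches by level $1$.

\subsection{Update rules are exact}

Call a split \emph{$i$-valid} if it is not beaten by any candidate of its segment of size at most $2D_i$.

\begin{theorem}[Update rules yield the binary segmentation tree]
\label{thm:exact}
Every call to \textsc{Run} is made on a segment of length greater than $n/2$. A call at level $i$ returns a non-empty chain $E$ such that
\begin{enumerate}
\item[(a)] the sizes of all splits but the last sum to less than $2D_i$;
\item[(b)] every split is $i$-valid;
\item[(c)] $s(E)\geq D_i$ or $W\geq B_i$.
\end{enumerate}
The call makes at most $2\rho$ direct sub-calls, and a split created by its repair has size greater than $2D_{i+1}$. At level $1$, every returned split is the best split of its segment.
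\end{theorem}

\begin{proof}
When a call starts, each pending call at a level $l$ has removed fewer than $D_l$ data, and $\sum_l D_l<n/2$. This proves the first claim, so every segment encountered has a candidate.

We prove the rest by downward induction on $i$. At level $h$, properties (a)--(c) follow from $D_h\leq1$. Let $i<h$. We have $D_{i+1}=D_i/\rho$ and $B_{i+1}\geq B_i/\rho$, so by (c) for the sub-calls the loop ends within $2\rho$ iterations.

Before the last iteration $s(E)<D_i$. That iteration adds less than $2D_{i+1}\leq D_i$, not counting its last split. Hence (a) holds when the loop ends, and a repair preserves it.

By (a), the segment of each split in $E$ has its ends within $2D_i$ of $a$ and $b$. Its candidates of size at most $2D_i$ therefore belong to $X$. No returned split is beaten by $X$, which gives (b).

Property (c) follows from the stopping rule if there is no repair, and from line~\ref{line:rebuild} otherwise. The candidate chosen in a repair beats the $(i+1)$-valid split $e$, so its size exceeds $2D_{i+1}$. Finally, every candidate has size at most $n/2=2D_1$, so a $1$-valid split is best.
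\end{proof}

\section{Theoretical complexity analysis}
\label{sec:complexity}

There are $O(\log N/\log\rho)$ levels, so we can afford $O(\log\rho)$ time per split at each level. We first give sub-routines that achieve this, and then bound the charges. We use two published results.

\begin{fact}[\citealp{Sz,ASS,Niv}]
\label{fact:ds}
Fix $\sigma\geq3$. Consider a sequence over $m$ symbols, with no two equal neighbors and no alternating subsequence $e,f,e,f,\dots$ of length $\sigma+2$. Its length is $O(m(1+\log^*m))$. If it is a concatenation of $\nu$ strings, each without repeated symbols, then its length is also $O(m+\nu(1+\log^*\nu)^{\sigma-2})$.
\end{fact}

\begin{fact}[\citealp{ChS,CEGS}]
\label{fact:location}
Given $T\geq2$ real polynomials of bounded degree in a bounded number of variables, one can build in $T^{O(1)}$ time a partition of the space into cells on which their signs are constant and known, so that the cell containing a query point can be found in $O(\log T)$ time.
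\end{fact}

Each pair of splits has $O(1)$ critical points, so the labels of an envelope satisfy the hypothesis of Fact~\ref{fact:ds} for an absolute constant $\sigma$. Put $\gamma(x)=(1+\log^*x)^{\sigma-2}$. An envelope of $m$ splits has $O(m\gamma(m))$ pieces. Two envelopes can be merged in linear time. Hence \emph{pairwise merging} computes the envelope of $m\geq2$ splits in $O(m\log m\log^*m)$ time \citep{Atallah}.

Given $\nu$ disjoint intervals, an \emph{incidence} is a pair of an interval and a split that labels the envelope somewhere in that interval. Then
\begin{equation}
\label{eq:incidences}
\text{number of incidences}=O(m+\nu\gamma(\nu)).
\end{equation}
To see this, choose one witnessing point for each incidence and read the labels from left to right. Delete at most $\nu$ labels to remove equal neighbors, and apply Fact~\ref{fact:ds}. What matters in~(\ref{eq:incidences}) is that the coefficient of $m$ is constant.

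\subsection{Envelopes can be computed in log-linear time}

\begin{lemma}[Computing an envelope]
\label{lem:envelope}
The envelope of $m\geq2$ splits can be computed in $O(m\log m)$ expected time.
\end{lemma}

\begin{proof}
Assume that $m$ is large, and put $r=2^{\lceil\sqrt{\log m}\rceil}$ and $\gamma=\gamma(m)$. We maintain a partition of $\RR$ into intervals called slabs. Each slab has a list that contains every label of the envelope in that slab. For a parameter $u$ and an absolute constant $c_1$, the invariant is:
\begin{center}
at most $(m/u)\log^3m$ slabs;\quad each list has length at most $u$;\quad total length at most $c_1m$.
\end{center}
We start with one slab and $u=m$. While $u\geq r^{c_2}$, for a large constant $c_2$, the following round replaces $u$ by $u/r$.

\emph{One round.} Let $A$ consist of $\lceil(mr/u)\log^2m\rceil$ independent uniform draws from the splits. Independently, let $A'$ be a uniform subset of $q=\lceil mr^2/u\rceil$ splits. Cut the slabs at the breakpoints of the envelope of $A$. The number of new slabs is
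\[
\nu\leq(m/u)\log^3m+O(|A|\gamma)\leq(mr/u)\log^3m .
\]
Say that $e$ \emph{survives} a set $R$ on an interval if $e$ is the maximum of $R\cup\{e\}$ at some point of the interval. The list of a new slab consists of those members of its parent's list that survive $A\cup A'$ on the new slab. No label of the full envelope is lost.

\emph{Length of each list.} A new slab lies in a piece $J$ of the envelope of $A$, with some label $f$. Its list is contained in $\{f\}\cup H$, where $H=\{e: e\succ_xf\text{ for some }x\in J\}$, and $H$ is disjoint from $A$. The finite ends of $J$ are critical points, so there are $O(m^5)$ possible pairs $(J,f)$. A fixed set of at least $u/(2r)$ splits is missed by $A$ with probability at most $\exp(-\frac12\log^2m)$. By a union bound, all lists have length at most $u/r$ with probability $1-o(1)$.

\emph{Total length.} Condition on $A$, which fixes the new slabs, and note that $\nu\gamma\leq q$. A split that survives $A\cup A'$ also survives $A'$. By~(\ref{eq:incidences}), the members of $A'$ account for $O(q)=O(m)$ list entries.

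Now let $e$ be uniform outside $A'$. The envelope of $A'\cup\{e\}$ has $O(q)$ incidences with the slabs. Given this set, $e$ is a uniform element of it, so $e$ survives $A'$ on $O(1)$ slabs in expectation. The expected total length is therefore $O(m)$, with a constant that does not depend on $c_1$. Choose $c_1$ so that Markov's inequality gives total length at most $c_1m$ with probability at least $3/4$. The round then restores the invariant with probability at least $1/2$, and we repeat it until it does.

\emph{Time of a round.} Pairwise merging gives the envelopes of $A$ and $A\cup A'$ in $O(q\gamma\log m)=O(m)$ time. The breakpoints of $A\cup A'$ cut the new slabs into $O(q\gamma)$ intervals. Within each old slab, group consecutive intervals into as few chunks as possible, with at most $r^3$ intervals in each. Apart from one chunk per old slab, this creates $O(q\gamma/r^3)=O(m/u)$ chunks.

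By quantifier elimination, whether $e$ survives $A\cup A'$ on one such interval depends on the signs of $O(1)$ polynomials of bounded degree in the six parameters of $e$. Apply Fact~\ref{fact:location} to each chunk. With each cell, store the new slabs in which survival occurs within the chunk. This takes $(m/u)(\log^3m)\,r^{O(1)}$ time in all, which is $O(m)$ if $c_2$ is large enough.

Query every member of each old list in every chunk of its slab. There are at most $c_1m+u\cdot O(m/u)=O(m)$ queries, and each costs $O(\log r)$ plus its output. A query repeats at most one slab reported by the previous chunk, so the expected total output is $O(m)$. Hence a round takes $O(m\log r)$ expected time, including repetitions.

There are at most $\log m/\log r$ rounds. Afterwards we apply pairwise merging to each list, restrict the result to its slab, and concatenate. Because $u<r^{c_2}$, this takes $O(m\gamma\sqrt{\log m})=O(m\log m)$ time.
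\end{proof}

From now on $\gamma$ without an argument means $\gamma(N)$. Every fixed power of $\gamma$ is $O(\log\rho)$.

\begin{lemma}[Merging envelopes]
\label{lem:merge}
Given the envelopes of at most $2\rho$ non-empty sets with $m\leq N$ splits in total, the envelope of their union can be computed in $O(m\log\rho)$ expected time.
\end{lemma}

\begin{proof}
Mark every $\rho^2$-th breakpoint of each envelope, and merge the sorted lists of marks. The marks cut $\RR$ into $\nu$ slabs, where either $\nu=1$ or $\nu=O(m\gamma/\rho^2)$. For each slab, collect the distinct labels that the given envelopes have in it. All of this takes $O(m\gamma)$ time.

Each slab receives $O(\rho^3)$ labels. If $\nu=1$ there are at most $m$ in total. Otherwise, applying~(\ref{eq:incidences}) to each given envelope bounds the total by $O(m+\rho\nu\gamma)=O(m+m\gamma^2/\rho)=O(m)$. Apply Lemma~\ref{lem:envelope} to the labels of each slab, restrict the result to the slab, and concatenate.
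\end{proof}

\subsection{Checking and repairing a chain}

The best candidate of $(a,b)$ within one block, if there is one, is determined by the signs of $O(\rho^8)$ polynomials of bounded degree in $(a,S_a,b,S_b)$. These are $t-a$, $b-t$, and the numerators of the differences of two gains. We apply Fact~\ref{fact:location} to every block once, in total time $N\rho^{O(1)}=O(N\log N)$. After that, $O(\log\rho)$ time suffices to find the best candidate in a block, and so to decide whether a block beats a split.

\begin{lemma}[Checking a chain]
\label{lem:check}
Let $E$ be a chain of $m$ splits, given with its envelopes, and let $X$ be a union of $Q$ blocks, given in order.
\begin{enumerate}
\item[(a)] Whether $X$ beats a member of $E$ can be decided in $O((m+Q\gamma(Q))\log\rho)$ time.
\item[(b)] If it does, the first such member can be found in $O(m\log N+Q\rho\log\rho)$ expected time.
\end{enumerate}
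\end{lemma}

\begin{proof}
(a) Scan the envelopes, in $O(m\gamma+Q)$ time, to list their incidences with the intervals spanned by the blocks. By~(\ref{eq:envelope}) it suffices to test these pairs, and~(\ref{eq:incidences}) bounds their number.

(b) Maintain a sub-list $F$ of consecutive splits that contains the answer, starting with $F=E$. While $|F|>1$, cut $F$ into $r=\min(|F|,1+\lceil\sqrt{m/|F|}\rceil)$ nearly equal consecutive parts. Compute their envelopes by Lemma~\ref{lem:envelope}. By successive merges, compute the envelopes of $F_1\subset\dots\subset F_r$, where $F_p$ is the union of the first $p$ parts.

Set $p=r$ and visit the blocks from left to right. Decrease $p$ as long as $p>1$ and the current block beats a member of $F_{p-1}$. At the end, part $p$ contains the answer and becomes the new $F$. There are at most $Q+r$ tests of a block against some $F_p$, and each envelope is scanned once. The stage therefore takes expected time
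\[
O\big(|F|\log|F|+(r|F|\gamma+Q)\log\rho\big).
\]
The length $|F|$ shrinks by a factor of at least $3/2$ per stage, and $r|F|=O(\sqrt{m|F|})$. So the terms that involve $F$ sum to $O(m\log m+m\gamma\log\rho)=O(m\log N)$. Moreover, in every stage but the last, the ratio $\phi=m/|F|$ grows to at least $\phi^{3/2}/2$. Hence there are $O(\log\log N)=O(\rho)$ stages.
\end{proof}

\subsection{Proof of log-linear time complexity}

Since $B_{l+1}/B_l\leq2/\rho\leq1/2$, we have $\sum_{l\geq i}B_l\leq2B_i$. The charge of a call at level $i<h$ exceeds that of its last sub-call by at most $B_i+D_i/\rho^2+B_i\leq3B_i$. So every call at level $i$ has
\begin{equation}
\label{eq:maxcharge}
W\leq\log N+6B_i .
\end{equation}

\begin{lemma}[Time is bounded by charge]
\label{lem:timecharge}
A call at level $1$ that returns charge $W$ takes $O(W)$ expected time.
\end{lemma}

\begin{proof}
Random choices affect only the time spent computing envelopes. The chains and charges are deterministic, so we may add expected times. Let $V$ be the number of calls at level $h$, each of which takes $O(1)$ time. Then $W$ is the sum of $V\log N$, a term $D_i/\rho^2$ for each call at a level $i<h$, and a term $B_i$ for each repair.

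Consider a call at level $i<h$ whose chain has $m$ splits when the loop ends. Its set $X$ has $Q=O(1+D_i/\rho^4)$ blocks, so $Q\gamma(Q)=O(1+\gamma D_i/\rho^4)$. By Lemmas~\ref{lem:merge} and~\ref{lem:check}(a), merging and checking take expected time
\begin{equation}
\label{eq:percall}
O(m\log\rho+D_i/\rho^2).
\end{equation}
A repair never lengthens a chain, so $m$ is at most the number of level $h$ calls below this call. The values of $m$ at one level thus sum to at most $V$. Since $h\log\rho=O(\log N)$, the terms~(\ref{eq:percall}) sum to $O(W)$.

A repair with $m=1$ takes $O(Q\log\rho)$ time, which is within~(\ref{eq:percall}). For $m\geq2$, inequality~(\ref{eq:maxcharge}) gives $m\log N\leq w\leq\log N+6B_i$, so $m\log N\leq12B_i$. By Lemmas~\ref{lem:envelope} and~\ref{lem:check}(b), the repair takes expected time
\[
O(m\log N+Q\rho\log\rho)=O(m\log N+D_i/\rho^2)=O(B_i).\qedhere
\]
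\end{proof}

\begin{lemma}[Charge is bounded by the returned splits]
\label{lem:charge}
A call at level $1$ that returns $E$ has charge $W=O\big(\sum_{e\in E}[\log N+s_e\log(n/s_e)]\big)$.
\end{lemma}

\begin{proof}
With $I[\cdot]$ the indicator function, define
\[
v_i(s)=\log N+\sum_{l=i}^{h-1}\Big(\min(s,D_l)+6B_l\,I[s>D_{l+1}]\Big),
\qquad
\kappa_i=\prod_{l=i}^{h-1}\Big(1+\frac1{l\rho}\Big).
\]
We show by downward induction that every call at level $i$ has $W\leq\kappa_i\sum_{e\in E}v_i(s_e)$. At level $h$ this is an equality.

Let $i<h$. If the call makes a repair, then its last split has size $s>D_{i+1}$ by Theorem~\ref{thm:exact}. That split alone has $v_i(s)\geq\log N+6B_i\geq W$, by~(\ref{eq:maxcharge}).

Otherwise $E$ is the concatenation of the chains of the sub-calls. So $w\leq\kappa_{i+1}\sum_{e\in E}v_{i+1}(s_e)$, and $W=w+D_i/\rho^2$. There are two ways for the loop to end.
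\begin{itemize}
\item If $s(E)\geq D_i$, then $D_i/\rho^2\leq\sum_{e\in E}\min(s_e,D_i)$, which is covered by $v_i-v_{i+1}$.
\item If $w\geq B_i$, then $D_i/\rho^2=B_i/(i\rho)\leq w/(i\rho)$, which is covered by $\kappa_i/\kappa_{i+1}$.
\end{itemize}
This completes the induction.

Because $h=O(\log N)$ and $\rho\geq\log\log N$, we have $\kappa_1\leq\exp((1+\ln h)/\rho)=O(1)$. For $1\leq s\leq n/2$, let $j\geq1$ be the least index with $D_{j+1}<s$. By~(\ref{eq:levels}), $j\leq\lceil\log(n/s)\rceil\leq2\log(n/s)$. The minima in $v_1(s)$ sum to at most $js+2s$. The budget terms sum to at most $12B_j=12jD_{j+1}\leq12js$. Hence $v_1(s)=\log N+O(s\log(n/s))$.
\end{proof}

\begin{theorem}[Worst case time complexity]
\label{thm:time}
For any $N$ real data, the binary segmentation tree, the loss values $L_1,\dots,L_N$, and an exact representation of $k^*$ can be computed in $O(N\log N)$ expected time. They can be computed deterministically in $O(N\log N\log^*N)$ time.
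\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exact}, each of the $N-1$ splits $e$ of the tree is returned by exactly one call at level $1$, and that call has $n<2n_e$. Since $n_e/s_e\geq2$, it follows that $\log(n/s_e)\leq2\log(n_e/s_e)$. Furthermore
\[
s_e\log(n_e/s_e)\leq n_e\log n_e-s_e\log s_e-(n_e-s_e)\log(n_e-s_e),
\]
and the right side telescopes over the tree to $N\log N$. By Lemmas~\ref{lem:timecharge} and~\ref{lem:charge}, the tree takes $O(N\log N)$ expected time.

A heap of the available splits then gives the greedy order in $O(N\log N)$ time. The loss values follow by subtracting successive gains from $L_1$. They decrease strictly until they reach zero, because a non-constant segment has a split of positive gain. No model after the first one with zero loss is ever selected. The algorithm of \citet{HV} computes $k^*$ from the remaining strictly decreasing values in $O(N)$ time.

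Randomness is used only in Lemma~\ref{lem:envelope}. Replacing that lemma by pairwise merging multiplies the time bounds by $O(\log^*N)$.
\end{proof}

\section{Lower bounds from synthetic data}
\label{sec:lower}

In this section we show that Theorem~\ref{thm:time} is optimal, even if only a small part of its output is required.

\begin{fact}[\citealp{BenOr}]
\label{fact:benor}
The set of inputs in $\RR^n$ that a deterministic algebraic computation tree accepts within $T$ steps has at most $2^{O(T+n)}$ connected components.
\end{fact}

Roots of polynomials of bounded degree are allowed here, since each adds $O(1)$ variables and polynomial conditions to a computation path.

Suppose that a set $Y\subset\RR^n$ has $n^{\Omega(n)}$ connected components, and choose one point in each. For any fixed random choices, an algorithm that is always correct accepts only points of $Y$. By Fact~\ref{fact:benor} it accepts at most half of the chosen points within $cn\log n$ steps, for a small constant $c>0$. Averaging over the random choices shows that deciding membership in $Y$ takes $\Omega(n\log n)$ expected time on some input.

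\subsection{Counting the selected models takes log-linear time}

\begin{theorem}[Lower bound for model selection]
\label{thm:count}
For even $N$, computing $M_N$ from the data takes $\Omega(N\log N)$ expected time in the worst case.
\end{theorem}

\begin{proof}
Let $N=2n$ and $\xi\in(0,1)^n$. We use the pairs of data $z_{2j-1}=16j-\xi_j$ and $z_{2j}=16j+\xi_j$.

Consider a segment of $r\geq2$ whole pairs, split after $2u$ data, and put $v=u(r-u)$. By~(\ref{eq:gain}) the gain is $rd^2/(2v)$, where $d$ is the vertical distance from the cumulative sum to the chord. For integer $u$ we have $d=16v$. The largest such value of $d^2/v$ is $256v^*$, where $v^*=\lfloor r^2/4\rfloor\geq1$. For a split inside pair $j$ we have $d=16(v-\frac14)+\xi_j$ and $\frac34\leq v\leq v^*+\frac14$. Therefore
\[
\frac{d^2}{v}<\frac{(16v-3)^2}{v}\leq\frac{(16v^*+1)^2}{v^*+1/4}<256v^* .
\]
So the best split is between two pairs. Its position and gain do not depend on $\xi$, and its gain is at least $256$.

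Splitting the single pair $j$ has gain $2\xi_j^2<2$. Hence the first $n-1$ splits separate the pairs, and the others split the pairs in decreasing order of $\xi_j$. For $\lambda\geq2$, the value $k^*(\lambda)$ is at most $n$ and does not depend on $\xi$. For $0<\lambda<2$ it equals $n+|\{j:2\xi_j^2>\lambda\}|$.

Thus $M_N$ is a constant depending on $n$, plus the number of distinct $\xi_j$. It determines whether all $\xi_j$ are distinct, and the set of such $\xi$ has $n!$ components.
\end{proof}

\subsection{One bit of the tree takes log-linear time}

The previous proof uses the fact that the pipeline sorts the gains. The tree alone has fewer than $4^N$ possible shapes, so one might hope to compute it faster. The next theorem rules this out.

\begin{theorem}[Lower bound for the tree]
\label{thm:tree}
For every large $N$ there is a segment such that deciding whether it occurs in the tree takes $\Omega(N\log N)$ expected time in the worst case.
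\end{theorem}

\begin{proof}
Let $n=\lfloor N/1003\rfloor$ and $b_j=N-3(n-j)$ for $0\leq j\leq n$, so $b_0\geq1000n$. The segment in the theorem is $(0,b_0)$. We specify the data through the means $\mu_t=S_t/t$, and we put $x_t=n/t$. By~(\ref{eq:gain}), the split $(0,t,b)$ has gain $n\Gamma(t,b)^2$, where
\[
\Gamma(t,b)=\frac{|\mu_t-\mu_b|}{\sqrt{x_t-x_b}} .
\]

\emph{The data.} Let $r=\lfloor n^{1/4}\rfloor$. Call $t=n,\dots,n+r$ the \emph{probes}, and give them the means $\mu_t=\sqrt{2x_t-1}$. The values $1/\mu_t$ increase from $1$ in steps of order $1/n$. They span an interval $J=[1,1+O(n^{-3/4})]$ and cut it into $r$ gaps.

Let $\xi\in J^n$ and $\varepsilon=n^{-3}$. For $1\leq j\leq n$, put $c_j=1-2x_{b_j}\in[0.998,1]$ and
\[
g_j=2(1+c_j\xi_j^2),\qquad
\mu_{b_j}=-c_j\xi_j,\qquad
\mu_{b_j-2}=\mu_{b_j}+\sqrt{(g_j-\varepsilon)(x_{b_j-2}-x_{b_j})}.
\]
Call the indices $b_j-2$ the \emph{decoys}. Every remaining index gets the baseline mean $\bar\mu_t=-1+2\min(x_t,x_{b_0})$. The data can be computed from $\xi$ in $O(N)$ time.

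By construction $\Gamma(b_j-2,b_j)^2=g_j-\varepsilon$. For a probe $t$ we have $x_t-x_{b_j}=(\mu_t^2+c_j)/2$, and expanding gives
\begin{equation}
\label{eq:probe}
\Gamma(t,b_j)^2=g_j-\frac{2c_j(\mu_t\xi_j-1)^2}{\mu_t^2+c_j}.
\end{equation}
If $\xi_j=1/\mu_t$, then probe $t$ is strictly better than the decoy $b_j-2$. If $\xi_j$ is the midpoint of a gap, then the fraction in~(\ref{eq:probe}) is $\Omega(n^{-2})$ for every probe, so the decoy is strictly better than all of them.

\emph{The other candidates.} Let $\delta=\sqrt n/N=\Theta(n^{-1/2})$. For $t<b$ we have $x_t-x_b\geq(b-t)\delta^2$. If $t\geq b_0$ we also have $x_t-x_b\leq1.01(b-t)\delta^2$.

For $t$ not a probe, put $d_t=\mu_t-\bar\mu_t$. Since $3.996\leq g_j\leq4+o(1)$ and $\xi_j-1=o(\delta)$, we have $2.8\delta\leq d_t\leq2.9\delta$ at the decoys, and $|d_t|=o(\delta)$ elsewhere. For $b\geq b_0$ and $t<b$, the baseline satisfies
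\[
|\bar\mu_t-\bar\mu_b|\leq2\min(x_t-x_b,10^{-3})\leq0.07\sqrt{x_t-x_b}.
\]
So for such $b$, and $t$ not a probe, $\Gamma(t,b)$ is within $0.07$ of $|d_t-d_b|/\sqrt{x_t-x_b}$. This has two consequences for each $j\geq1$.
\begin{itemize}
\item In the segment $(0,b_j)$, the decoy $b_j-2$ has $\Gamma>1.99$. The other decoys are at distance at least $5$ from $b_j$, so all other non-probes have $\Gamma\leq2.9/\sqrt5+0.07+o(1)<1.4$. The split is therefore at $b_j-2$ or at a probe.
\item In the segment $(0,b_j-2)$, the candidate $b_{j-1}$ has $\Gamma\geq2.8/\sqrt{1.01}-0.07-o(1)>2.7$. The other non-probes have $\Gamma\leq2.9/\sqrt2+0.07+o(1)<2.2$. The probes have $\Gamma\leq2/\sqrt{0.999}+o(1)<2.1$. The split is therefore at $b_{j-1}$.
\end{itemize}

\emph{Counting components.} The segments of the tree that start at $0$ thus end at $b_n$, $b_n-2$, $b_{n-1}$, $b_{n-1}-2$, and so on, until either $b_0$ is reached or a probe is chosen. In the second case $(0,b_0)$ is skipped, because every probe is less than $b_0$.

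Let $Y$ be the set of $\xi\in J^n$ for which $(0,b_0)$ occurs. It contains all $r^n$ vectors of midpoints, and it avoids every hyperplane $\xi_j=1/\mu_t$ with $t$ a probe. So $Y$ has at least $r^n=n^{\Omega(n)}$ components.
\end{proof}

\section{Discussion and conclusions}
\label{sec:discussion}

We showed that binary segmentation followed by exact model selection has expected time complexity $\Theta(N\log N)$ on its worst input. The log-linear behavior that \citet{HV} observed on favorable data can therefore be guaranteed for all data. Their linear bound for the selection step cannot be extended to the whole pipeline.

The upper bound also holds for data with positive weights. In that case the horizontal coordinates in~(\ref{eq:gain}) become cumulative weights and $S_t$ becomes a weighted sum, while sizes and blocks are still counted in indices.

These are asymptotic results in exact arithmetic. The constants in Facts~\ref{fact:ds} and~\ref{fact:location} are large, we have not implemented the algorithm, and we do not claim a speedup on typical data. Three questions remain for future work. The first is whether the deterministic factor $\log^*N$ can be removed. The second is whether the first $K$ splits can always be computed in $O(N\log K)$ time. The third is whether $O(N\log N)$ is possible for the Poisson loss, whose gain is not algebraic.

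\end{document}
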